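# Natural Gradient VI without Log-Concavity: Tight Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Fatkhullin and He showed that projected stochastic natural gradient descent (Proj-SNGD) reaches an $\epsilon$-stationary point of the mean-field variational loss in $O(\epsilon^{-4})$ iterations, without log-concavity. We determine how far this guarantee can be improved. First, under their derivative bounds and with bounded gradient estimates, the same algorithm needs only $\tilde O(\epsilon^{-3})$ iterations in every fixed dimension. Second, we construct models with two observations on which no non-increasing step-size schedule does better, already in dimension eight. Third, the hidden factor is $(\log\frac1\epsilon)^{\Theta(d)}$, and the exponent rises from 3 to 4 when the dimension $d$ is of order $\log\frac1\epsilon/\log\log\frac1\epsilon$. The original rate is therefore the best one whose constants are polynomial in the dimension. With exact gradients the same transition occurs between the exponents 1 and 2.

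## 1 Introduction

Natural gradient variational inference (NGVI) fits a tractable distribution to a posterior by mirror descent in the Kullback–Leibler geometry. For conjugate models it converges at rate $O(1/T)$ [WG24]. Sun, Fatkhullin and He [SFH25] treated non-conjugate models by clipping the means and variances of a mean-field Gaussian to a box. For a general likelihood, their squared stationarity measure decays like $T^{-1/2}$, or like $T^{-1}$ with exact gradients.

These are the rates for arbitrary smooth non-convex objectives, and there is reason to doubt that they are right here. The variational loss is a Gaussian convolution, hence analytic. The domain is a fixed box. Moreover, the variance gradient is determined by the curvature in the mean, so hard functions from optimization theory cannot simply be imported. We show that this structure gives a polynomial speed-up, and that the speed-up disappears in slightly sub-logarithmic dimension. The table gives the number of iterations needed to bring the measure below $\epsilon^2$.

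| | Exact gradients | Stochastic gradients |
|---|---|---|
| [SFH25], any $d$ | $\mathrm{poly}(d)\,\epsilon^{-2}$ | $\mathrm{poly}(d)\,\epsilon^{-4}$ |
| This work, fixed $d\ge8$ | $\tilde\Theta(\epsilon^{-1})$ | $\tilde\Theta(\epsilon^{-3})$ |
| This work, $d=\lceil6\log\frac1\epsilon\rceil$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-4})$ |

**Contributions.**

- **A gradient inequality without log-concavity.** The loss satisfies an approximate Kurdyka–Łojasiewicz (KŁ) inequality, uniformly over the model class (Theorem 3.1). In fixed dimension this yields the rates $\tilde O(T^{-2/3})$ and $\tilde O(T^{-2})$ (Theorem 4.1).
- **Hard models with bounded constants.** NGVI exactly simulates projected gradient descent on a rich class of functions (Proposition 3.2). We use this to build trajectories of length $(\log\frac1\epsilon)^{\Omega(d)}$ inside a fixed box (Theorem 4.2).
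- **Step-size decay does not help.** Noise and clipping together can hold the iterates at a non-stationary point until the step size falls to about $\epsilon^2$. This extends the lower bound to every non-increasing schedule (Theorem 4.3).

### 1.1 Related Work

Later analyses of NGVI obtain fast rates under relative strong convexity [GHF26] or strong log-concavity [LC26], and the latter includes sharp examples. Outside such conditions, the best guarantee for Proj-SNGD that we know is that of [SFH25], which builds on [FH24].

For general smooth objectives, the $\epsilon^{-2}$ and $\epsilon^{-4}$ bounds are optimal [CDHS20, ACD+23]. The closest lower bounds are those of Drori and Shamir [DS20] for SGD. They obtain $\epsilon^{-4}$ for general schedules using $T$ dimensions and a discontinuous Hessian, $\epsilon^{-3}$ with a Lipschitz Hessian, and $\epsilon^{-4}$ on quadratics for restricted schedules. Theorem 4.2(b) uses the same tension between noisy large steps and slow small steps. In these works the iterates may travel a distance polynomial in $1/\epsilon$ from the start. Our instances are variational losses on a fixed box of at most logarithmic dimension.

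Łojasiewicz-type arguments give fast rates for a single analytic or definable function [Tad09, Jos23], with constants that depend on that function. Our uniform inequality rests on Yomdin's quantitative Sard theory [Yom83] and the valley-curve method of [Kur98, DK05]. The stochastic analysis uses the Moreau envelope as in [DD19]. The long trajectory is a rotational version of Nesterov's Chebyshev–Rosenbrock function [Jar13].

## 2 Background

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm. The parameters $U,D,L_1,L_2,B,\rho$ are introduced below. A constant $C$ depends only on $U,D,L_1$. A constant $\kappa\ge4$ is bounded by a fixed polynomial in $d,U,D,L_1,L_2,B,\rho$. Both may grow from line to line.

### 2.1 Mean-field Objective

The prior is $\mathcal N(0,I_d)$, and $f(z)=-\log p(\mathcal D\mid z)$. The variational family is $q_\theta=\mathcal N(\mu,\operatorname{diag}s)$, with
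$$\theta=(\mu,s)\in\mathcal P=[-U,U]^d\times[1/D,D]^d,\qquad U\ge1,\ D>1.$$
The loss is
$$\ell(\theta)=\mathbb E_{q_\theta}f+\tfrac12\sum_i(\mu_i^2+s_i-\log s_i-1).$$
By the Bonnet and Price identities, $\nabla\ell=(g,h)$ with
$$g_i=\mu_i+\mathbb E\,\partial_if,\qquad h_i=\tfrac12(\mathbb E\,\partial_{ii}f+1-1/s_i).$$
We use the model class of [SFH25, Theorem 3.2].

**Assumption 1.** $f\in C^4(\mathbb R^d)$, and $|\partial_if|\le L_1$, $|\partial_{ij}f|\le L_2$ everywhere.

### 2.2 Proj-SNGD and Stationarity

In the expectation parameters $(\mu,s+\mu\odot\mu)$ the gradient is $(g-2\mu\odot h,h)$. Given estimates $(\hat g,\hat h)$, one step of Proj-SNGD therefore reads
$$p_i=\frac1{s_i}+2\gamma\hat h_i,\qquad \mu_i^+=\operatorname{clip}_{[-U,U]}\Big(\mu_i-\frac{\gamma\hat g_i}{p_i}\Big),\qquad s_i^+=\operatorname{clip}_{[1/D,D]}\Big(\frac1{p_i}\Big).\tag{1}$$

**Assumption 2.** Given the past, $(\hat g,\hat h)$ is unbiased, and its entries are bounded in absolute value by $B$.

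Under Assumption 1 this holds for the Bonnet–Price Monte Carlo estimator. It also holds for mini-batching when each summand of $f$ satisfies Assumption 1.

The criterion of [SFH25] is the Bregman forward-backward envelope. In our coordinates it is
$$\mathcal E_\rho(\theta)=2\rho\max_{\theta'\in\mathcal P}\Big\{\langle\nabla\ell(\theta),\theta-\theta'\rangle-\sum_ih_i(\mu_i'-\mu_i)^2-\rho\,\mathrm{KL}(q_{\theta'}\|q_\theta)\Big\}.\tag{2}$$
We call $\theta$ **$\epsilon$-stationary** if $\mathcal E_\rho(\theta)\le\epsilon^2$. In [SFH25], $\rho=3L$ for a relative smoothness constant $L$. Our upper bounds need $\rho\ge2(1+DL_2)$, which can be arranged without changing the order of their bound on $L$. Our lower bounds hold for all $\rho\ge1$.

## 3 Landscape Properties without Log-Concavity

### 3.1 A Uniform Gradient Inequality

Let $N_{\mathcal P}$ denote the normal cone, and define the slope $S(\theta)=\operatorname{dist}(0,\nabla\ell(\theta)+N_{\mathcal P}(\theta))$. For $0<\delta\le\frac12$ put
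$$\chi(v)=\delta+\inf_{\theta\in\mathcal P}\{S(\theta)+|\ell(\theta)-v|\},\qquad \varphi(v)=\int_{\min_{\mathcal P}\ell}^v\frac{dv'}{\chi(v')}.$$
The function $\chi$ is 1-Lipschitz and at least $\delta$. By construction $\varphi'(\ell(\theta))(S(\theta)+\delta)\ge1$, which is a KŁ inequality with slack $\delta$. It is useful because $\varphi$ has a small range.

**Theorem 3.1 (Uniform KŁ Inequality).** Under Assumption 1, $\varphi(\max_{\mathcal P}\ell)\le\kappa\,\Gamma_d(\delta)$, where
$$\Gamma_d(\delta)=\min\Big\{\big(C(d+\log\tfrac1\delta)\big)^{2d+2},\ \tfrac1\delta\Big\}.$$

*Proof sketch.* The loss is $\delta$-close in $C^1$ to a polynomial of logarithmic degree, and such a polynomial has few near-critical values. Appendix A.1 gives the proof.

### 3.2 NGVI Simulates Gradient Descent

Call $H$ *band-limited* if $H(w)=\int e^{i\langle\xi,w\rangle}d\sigma(\xi)$ for a compactly supported complex measure $\sigma$. Its *bandwidth* is the largest $\|\xi\|$ in the support, and its *mass* is the total variation of $\sigma$. Under products, bandwidths at most add and masses at most multiply. Derivatives of order $j$ are bounded by the mass times the $j$th power of the bandwidth.

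**Proposition 3.2 (Embedding).** Let $U=D=2$ and $d\ge2k$. Let $G(w)=\frac12\|w\|^2+\langle l,w\rangle+H(w)$ on $\mathbb R^k$, with $H$ real and band-limited. Write $\iota(w)$ for the parameter with mean $(w,w,0)$ and unit variances. There is a smooth $f$ with the following properties.

1. At $\iota(w)$, $g=(\nabla G(w),\nabla G(w),0)$ and $h=0$.
2. If $w$ and $w-e$ lie in $[-2,2]^k$ and $\langle\nabla G(w),e\rangle\ge\|e\|^2$, then $\mathcal E_\rho(\iota(w))\ge2\|e\|^2$ for all $\rho\ge1$.
3. Suppose that $\|l\|_\infty=O(1)$, that $H$ is a sum of terms with $O(1)$ variables, bandwidth and mass, and that each variable occurs in $O(1)$ terms. Then Assumption 1 holds with $L_1,L_2=O(1)$.

The proof is in Appendix A.2.

To introduce noise, split $f=f_++f_-$ with $f_\pm=\frac12f\mp\frac12(z_k+z_{2k})$. Up to a constant, $f_\pm$ is the negative log-likelihood of observing $0$ under $\mathcal N(0,e^{2f_\pm(z)})$. A mini-batch of size one replaces $f$ by $2f_+$ or $2f_-$ with equal probability, and Gaussian expectations are computed exactly. By (1) and property 1, Proj-SNGD started at $\iota(w_0)$ has iterates $\iota(w_t)$, where
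$$w_{t+1}=\operatorname{clip}_{[-2,2]^k}\big(w_t-\gamma_t\nabla G(w_t)+\gamma_t\zeta_t\mathbf e_k\big).\tag{3}$$
Here the $\zeta_t$ are independent uniform signs. With exact gradients, $\zeta_t=0$.

## 4 Convergence of Proj-SNGD

### 4.1 Faster Convergence in Low Dimension

**Theorem 4.1 (Upper Bounds).** Let Assumptions 1 and 2 hold, and let $\rho\ge2(1+DL_2)$. For every constant step size $\gamma\le1/\kappa$ and every $\theta_0\in\mathcal P$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\sqrt{\mathcal E_\rho(\theta_t)}\le\kappa\Big(\frac{\Gamma_d(\sqrt\gamma)}{\gamma T}+\sqrt\gamma\Big).$$
With exact gradients, for every $0<\delta\le\frac12$,
$$\frac1T\sum_{t=1}^{T}\sqrt{\mathcal E_\rho(\theta_t)}\le\kappa\Big(\frac{\Gamma_d(\delta)}{\gamma T}+\delta\Big).$$

The proof is in Appendix B. Fix $d$ and take $\gamma=T^{-2/3}$. By Markov's inequality, a uniformly random iterate satisfies $\mathcal E_\rho=\tilde O(T^{-2/3})$ with probability $0.99$. With exact gradients, $\gamma=1/\kappa$ and $\delta=1/T$ give $\tilde O(T^{-2})$.

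**Remark.** The bound in [SFH25] is on the mean of $\mathcal E_\rho$ at a random iterate. That mean is dominated by the initial transient. Even for the conjugate case $G(w)=w^2/2$ with $w_0=1$, recursion (3) gives $\mathbb Ew_t^2\ge\max\{(1-\gamma)^{2t},\gamma/2\}$, whose time average is $\Omega(T^{-1/2})$ for every $\gamma\le1$. We therefore compare results by the number of iterations needed to reach an $\epsilon$-stationary point.

### 4.2 Lower Bounds

In the next two theorems $U=D=2$, and $c>0$, $L_1$, $L_2$, $B$ are absolute constants. Let $m\ge2$ and $n\ge1$ be integers, and suppose that
$$d\ge4n+4,\qquad M:=m^{n-1}\le\frac{c}{(2m)^{2m}\,\epsilon}.\tag{4}$$

**Theorem 4.2 (A Long Trajectory).** Under (4), there are a two-observation model satisfying Assumptions 1 and 2 and an initial point such that:

(a) With exact gradients and arbitrary step sizes in $(0,1]$, no iterate with $t\le cM/\epsilon$ is $\epsilon$-stationary.

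(b) With mini-batches of size one and any constant step size in $(0,1]$, $\mathbb E\sqrt{\mathcal E_\rho(\theta_t)}>\epsilon$ for all $t\le cM/\epsilon^3$.

The interior of $\mathcal P$ contains a stationary point, and the projection is never active.

This model meets all hypotheses of [SFH25, Theorem 4.1]. Its relative smoothness constant and initial gap are $O(d)$. For small steps the noise shifts two means by at most $4\gamma$ each, so their variance condition holds with $V^2=8$.

**Theorem 4.3 (All Non-increasing Schedules).** Under (4), there are a two-observation model satisfying Assumptions 1 and 2 and an initial point with the following property. Use mini-batches of size one and any deterministic schedule $1\ge\gamma_0\ge\gamma_1\ge\dots>0$. With probability at least $1-\epsilon$, no iterate with
$$t\le\frac{cM}{\epsilon^3\log^2(1/\epsilon)}$$
is $\epsilon$-stationary.

*Proof sketch.* We couple $n$ planar variables like gears, each turning $m$ times faster than the previous one. Stationarity requires the first gear to turn through a fixed angle, so the last must travel a distance of order $M$ at speed of order $\epsilon$. For Theorem 4.3 we add a switch that powers the gears. Clipping gives a noisy coordinate a bias of order $\sqrt\gamma$, which keeps the switch off while $\gamma\gg\epsilon^2\log^2(1/\epsilon)$. The whole trajectory must then be covered with small steps. Appendix C gives the proofs.

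### 4.3 The Critical Dimension

Fix $U,D,L_1,L_2,B$ as in Section 4.2, and let $2(1+DL_2)\le\rho\le\mathrm{poly}(d)$. Define $T^*(d,\epsilon)$ as the least $T$ for which some non-increasing schedule in $(0,1]$ visits an $\epsilon$-stationary point within $T$ steps, with probability at least $\frac12$, for every admissible model, estimator and initial point.

**Corollary 4.4.** Let $\Lambda=\log(1/\epsilon)\to\infty$ and $d\ge8$.

1. For fixed $d$, $\ \epsilon^{-3}\Lambda^{\lfloor d/4\rfloor-4-o(1)}\le T^*\le O(\epsilon^{-3}\Lambda^{2d+2})$.
2. If $d\log\Lambda/\Lambda\to\vartheta\in[0,\infty)$, then
$$\epsilon^{-3-\min\{1,\vartheta/4\}+o(1)}\le T^*\le\epsilon^{-3-\min\{1,2\vartheta\}-o(1)}.$$
3. For $d=\lceil6\Lambda\rceil$, $\ T^*=\tilde\Theta(\epsilon^{-4})$.

With exact gradients, the same bounds hold after multiplication by $\epsilon^2$.

*Proof.* For the upper bounds, use Theorem 4.1 with $\sqrt\gamma=\epsilon/(4\kappa)$ and Markov's inequality. With exact gradients use $\gamma=1/\kappa$ and $\delta=\epsilon/(4\kappa)$.

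For the lower bounds, use Theorem 4.3 or 4.2(a) with the largest $n$ allowed by (4). In cases 1 and 2 take $m=\lfloor\Lambda/\log^2\Lambda\rfloor$, so that $m=\Lambda^{1-o(1)}$ and $(2m)^{2m}=\epsilon^{-o(1)}$. Then $M\ge\min\{m^{\lfloor d/4\rfloor-2},\epsilon^{-1+o(1)}\}$. In case 3 take $m=2$, which gives $M=\Theta(1/\epsilon)$. ∎

## 5 Limitations and Future Work

The lower bounds concern the iterates of Proj-SNGD. They do not cover averaging, variance reduction or, in the stochastic case, cyclic and adaptive schedules. The hard models are artificial and depend on $\epsilon$. Theorem 4.3 uses the boundary of the box, and we do not claim that its model has an interior stationary point. Finally, the critical dimension is located only up to a constant factor: the exponent reaches 4 somewhere between $\vartheta=1/2$ and $\vartheta=4$.

# Appendix

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1: Uniform KŁ Inequality

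The first lemma is a form of Yomdin's theorem. We prove it because we need explicit dependence on the dimension.

**Lemma A.1.** Let $P$ be a real polynomial on $\mathbb R^{2d}$ of degree at most $k$, where $k\ge1$. Let $r>0$ and $N=2d+1$. The closed $r$-neighborhood of
$$\{P(x):x\in[-1,1]^{2d},\ \|\nabla P(x)\|\le r\}$$
has Lebesgue measure at most $18N^{3/2}(2k)^Nr$.

*Proof.* For $\xi=(x,t)\in\mathbb R^N$ put
$$Q(\xi)=P(x)+rt,\qquad \Psi(\xi)=\|\xi\|^2/N+\|\nabla Q(\xi)\|^2/r^2.$$
Each $v$ in the neighborhood equals $Q(\xi)$ for some $\xi\in[-1,1]^N$ with $\Psi(\xi)\le3$.

The map $(\xi,\lambda)\mapsto\nabla\Psi(\xi)-\lambda\nabla Q(\xi)$ from $\mathbb R^{N+1}$ to $\mathbb R^N$ has components of degree at most $2k$. By Sard's theorem it has a regular value $b$ with $\|b\|\le N^{-1/2}$. The preimage $\mathcal C$ of $b$ is a smooth curve, possibly disconnected.

For $v$ as above, minimize the coercive function $\Psi-\langle b,\cdot\rangle$ on $\{Q=v\}$. The minimum is at most 4. Since $|\langle b,\xi\rangle|\le\sqrt{\Psi(\xi)}$, the minimizer has $\Psi<9$. As $\nabla Q$ never vanishes, the minimizer and its Lagrange multiplier form a point of $\mathcal C_0=\mathcal C\cap\{\Psi<9\}$. So the neighborhood is contained in $Q(\mathcal C_0)$.

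On $\mathcal C_0$ we have $\|\nabla Q\|\le3r$ and $|\xi_i|\le3\sqrt N$. The area formula gives
$$|Q(\mathcal C_0)|\le3r\sum_{i=1}^N\int_{\mathcal C_0}|d\xi_i|=3r\sum_{i=1}^N\int_{-3\sqrt N}^{3\sqrt N}\#\big(\mathcal C_0\cap\{\xi_i=y\}\big)\,dy.$$
Almost every $y$ is a regular value of $\xi_i$ on $\mathcal C$. The points counted are then nondegenerate solutions of $N$ equations of degree at most $2k$ and one linear equation. Bézout's theorem bounds their number by $(2k)^N$. ∎

**Lemma A.2.** There is a polynomial $P$ of degree $k\le C(d+\log\frac1\delta)$ with $|\ell-P|\le\delta$ and $\|\nabla\ell-\nabla P\|\le\delta$ on $\mathcal P$.

*Proof.* Subtract a constant so that $f(0)=0$, whence $|f(z)|\le L_1\|z\|_1$. Consider the complex polydisc
$$|\mu_i|<2U,\qquad |s_i-D|<D-\tfrac1{2D}.$$
On its closure $\operatorname{Re}s_i\ge\frac1{2D}$. Each factor $(2\pi s_i)^{-1/2}e^{-(z_i-\mu_i)^2/(2s_i)}$ is therefore holomorphic there, with modulus at most $Ce^{-z_i^2/C}$. So $\ell$ extends holomorphically to the polydisc, with $|\ell|\le C^d$.

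The box $\mathcal P$ lies in the concentric polydisc shrunk by a factor $q<1$ that depends only on $D$. Put $q_1=(1+q)/2$, and let $P$ be the Taylor polynomial of total degree $k$ at the center. Cauchy's estimate on complex lines through the center gives $|\ell-P|\le C^dq_1^{k+1}/(1-q_1)$ on the polydisc shrunk by $q_1$. A second Cauchy estimate bounds $\|\nabla\ell-\nabla P\|$ on $\mathcal P$ by $C\sqrt d$ times this quantity. Both errors are at most $\delta$ for a degree of the stated size. ∎

*Proof of Theorem 3.1.* The interval $I=\ell(\mathcal P)$ has length at most $\kappa$. Since $\chi\ge\delta$, this gives the bound $\kappa/\delta$.

Let $r\ge\delta$ and $\chi(v)\le r$. Then some $\theta$ has $S(\theta)+|\ell(\theta)-v|\le r$. This point lies in the relative interior of one of the $3^{2d}$ faces of $\mathcal P$, and its normal cone is orthogonal to that face. With $P$ from Lemma A.2, the gradient of $P$ along the face has norm at most $2r$ at $\theta$, and $|P(\theta)-v|\le2r$.

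Parametrize each face affinely by $[-1,1]^{2d}$, ignoring the coordinates that are fixed on it. Lemma A.1 with radius $2\max\{U,D\}r$, summed over the faces, gives
$$|\{\chi\le r\}|\le Kr,\qquad K=\big(C(d+\log\tfrac1\delta)\big)^{2d+1}.$$
Consequently
$$\int_I\frac{dv}{\chi(v)}=\int_\delta^\infty|\{v\in I:\chi(v)\le r\}|\,\frac{dr}{r^2}\le K\log\frac1\delta+|I|.\qquad∎$$

### A.2 Proof of Proposition 3.2: Embedding

Let $\mu',\mu''\in\mathbb R^k$ be the first two blocks of $\mu$, and put $w=(\mu'+\mu'')/2$ and $v=(\mu'-\mu'')/2$. Define
$$F(\mu)=2\langle l,w\rangle+2H(w)-2\sum_j(1-\cos v_j)\,\partial_{jj}H(w).$$
This is a linear function plus a band-limited one. Obtain $f$ from $F$ by multiplying the measure of the band-limited part by $e^{\|\xi\|^2/2}$. Then $f$ is real, and $\mathbb E_{\mathcal N(\mu,I)}f=F(\mu)$.

The derivatives in $\mu_j'$ and $\mu_j''$ are $\frac12(\partial_{w_j}\pm\partial_{v_j})$. At $v=0$, either first derivative of $F$ equals $l_j+\partial_jH$. Either pure second derivative equals $\frac14(2\partial_{jj}H-2\partial_{jj}H)=0$. This proves property 1.

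For property 2, insert $\theta'=\iota(w-e/\rho)$ into (2). The result is $4\langle\nabla G(w),e\rangle-2\|e\|^2\ge2\|e\|^2$.

Finally, the construction is linear in $(l,H)$. It maps each term in property 3 to a term in the two copies of its variables, again with $O(1)$ bandwidth and mass. This proves property 3. ∎

## B Proof of Theorem 4.1: Upper Bounds

**Preliminaries.** Differentiating the Gaussian density gives $|\partial_{s_j}\mathbb E\phi|\le D\sup|\phi|$ for bounded $\phi$. Applying this to $\partial_if$ and $\partial_{ii}f$ shows that $\|\nabla\ell\|,\|\nabla^2\ell\|\le\beta$ on $\mathcal P$ for some $1\le\beta\le\kappa$.

Let $\nu=4D^2$ and $\gamma\le1/(4DB)$, so that $s_ip_i\in[\frac12,\frac32]$. Then (1) is the Euclidean projection of $\theta+\Delta$ onto $\mathcal P$, where
$$\Delta=-\gamma\hat A(\hat g,\hat h),\qquad \hat A=\operatorname{diag}(1/p_i,\,2s_i/p_i).$$
Put $A=\operatorname{diag}(s_i,2s_i^2)$. Both matrices have diagonal entries in $[1/\nu,\nu]$, and $\|\hat A-A\|\le\kappa\gamma$. Hence, given the past,
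$$\|\Delta\|\le\kappa\gamma,\qquad\|\mathbb E\Delta+\gamma A\nabla\ell(\theta)\|\le\kappa\gamma^2.\tag{5}$$

On $\mathcal P$ we have
$$\mathrm{KL}(q_{\theta'}\|q_\theta)\ge\sum_i\Big[\frac{(\mu_i'-\mu_i)^2}{2s_i}+\frac{(s_i'-s_i)^2}{4D^2}\Big],\qquad h_i\ge-\frac{1+DL_2}{2s_i}\ge-\frac{\rho}{4s_i}.$$
Substituting into (2) gives
$$\mathcal E_\rho(\theta)\le2\rho\max_{\theta'\in\mathcal P}\big\{\langle\nabla\ell(\theta),\theta-\theta'\rangle-\|\theta-\theta'\|^2/\nu\big\}\le\kappa S(\theta)^2.\tag{6}$$

**Stochastic gradients.** Let $\lambda=2\nu^2\beta$ and
$$\Phi(\theta)=\min_{\theta'\in\mathcal P}\big\{\ell(\theta')+\tfrac\lambda2\|\theta'-\theta\|^2\big\}\in\ell(\mathcal P).$$
Let $\hat\theta$ be the minimizer and $R=\lambda(\theta-\hat\theta)$. Optimality gives $R-\nabla\ell(\hat\theta)\in N_{\mathcal P}(\hat\theta)$. Because $\mathcal P$ is a box, $R_i\,\partial_i\ell(\hat\theta)\ge R_i^2$ for each $i$ separately. Define $r=\langle R,\nabla\ell(\hat\theta)\rangle^{1/2}$, so that $S(\hat\theta)\le\|R\|\le r\le\beta$. We claim that
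$$\chi(\Phi(\theta))\le\delta+2r,\qquad\langle R,A\nabla\ell(\theta)\rangle\ge\frac{r^2}{2\nu},\qquad\mathcal E_\rho(\theta)\le\kappa r^2.\tag{7}$$

For the first inequality, insert $\hat\theta$ into the definition of $\chi$ and use $\Phi(\theta)-\ell(\hat\theta)=\|R\|^2/(2\lambda)\le r$. For the second, the coordinatewise signs give $\langle R,A\nabla\ell(\hat\theta)\rangle\ge r^2/\nu$, and replacing $\hat\theta$ by $\theta$ costs at most $\nu\beta\|R\|^2/\lambda\le r^2/(2\nu)$. For the third, note that for $\theta'\in\mathcal P$,
$$\langle\nabla\ell(\hat\theta),\hat\theta-\theta'\rangle\le\langle R,\hat\theta-\theta'\rangle\le\langle R,\theta-\theta'\rangle.$$
Hence $\langle\nabla\ell(\theta),\theta-\theta'\rangle\le r^2/\lambda+2r\|\theta-\theta'\|$, and the first inequality of (6) completes the claim.

The projection is non-expansive. Using $\hat\theta$ as a competitor in $\Phi(\theta^+)$ therefore gives
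$$\Phi(\theta^+)\le\Phi(\theta)+Y,\qquad Y=\langle R,\Delta\rangle+\tfrac\lambda2\|\Delta\|^2.$$
By (5) and (7), $|Y|\le\kappa(\gamma r+\gamma^2)$ and $\mathbb EY\le-\gamma r^2/(2\nu)+\kappa\gamma^2$.

Since $\chi$ is 1-Lipschitz and at least $\delta$, we have $|1/\chi(v+y)-1/\chi(v)|\le|y|/(\delta\chi(v))$. Integrating,
$$\varphi(v+Y)\le\varphi(v)+\frac{Y+Y^2/(2\delta)}{\chi(v)}.$$
Take $\delta=\sqrt\gamma$. When $\gamma$ is below an inverse polynomial in the parameters, $Y^2/(2\delta)\le\gamma r^2/(4\nu)+\gamma^2$. Thus
$$\mathbb E\varphi(\Phi(\theta^+))-\varphi(\Phi(\theta))\le-\frac{\gamma}{4\nu}\cdot\frac{r^2}{\delta+2r}+\frac{\kappa\gamma^2}\delta\le-\frac{\gamma r}{8\nu}+\kappa\gamma\delta,$$
where we used $r^2/(\delta+2r)\ge(2r-\delta)/4$. Sum over the iterations, and apply Theorem 3.1 and the last inequality of (7).

**Exact gradients.** Let $\gamma\le1/(\nu\beta)$ and $e=\|\theta^+-\theta\|/\gamma\le\nu\beta$. Normal cones of a box are invariant under positive diagonal matrices, so
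$$\gamma^{-1}\hat A^{-1}(\theta-\theta^+)-\nabla\ell(\theta)\in N_{\mathcal P}(\theta^+).$$
It follows that $S(\theta^+)\le2\nu e$ and $\langle\nabla\ell(\theta),\theta-\theta^+\rangle\ge\gamma e^2/\nu$. By smoothness,
$$\ell(\theta)-\ell(\theta^+)\ge z:=\gamma e^2/(2\nu),\qquad z\le e.$$
On $[\ell(\theta^+),\ell(\theta^+)+z]$ we have $\chi\le\delta+3\nu e$. Hence
$$\varphi(\ell(\theta))-\varphi(\ell(\theta^+))\ge\frac\gamma{2\nu}\cdot\frac{e^2}{\delta+3\nu e}\ge\frac{\gamma(3\nu e-\delta)}{18\nu^3}.$$
Sum over the iterations, and apply Theorem 3.1 and (6) at $\theta^+$. ∎

## C Missing Proofs in Section 4.2

Throughout, $a=2^{19}M\epsilon$. By (4), a small choice of $c$ makes both $\epsilon$ and $a(2m)^{2m}$ smaller than any required absolute constant.

### C.1 The Gear Train

Identify $\mathbb R^2$ with $\mathbb C$, and let $J_j$ be the Bessel functions. We use the standard identities $J_0'=-J_1$, $(J_1(r)/r)'=-J_2(r)/r$ and
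$$J_j(r)e^{ij\alpha}=\frac{i^{-j}}{2\pi}\int_0^{2\pi}e^{ir\cos(t-\alpha)}e^{ijt}\,dt.\tag{8}$$
For $j\ge1$ and $0<r\le2$, the alternating power series gives
$$0<\frac{(r/2)^j}{j!}\Big(1-\frac{r^2}8\Big)\le J_j(r)\le\frac{(r/2)^j}{j!}.$$

Put $b_j(re^{i\alpha})=J_j(r)e^{ij\alpha}/J_j(1)$. It has bandwidth 1 and mass at most $2(2j)^j$. Moreover $|b_1|<3$ everywhere, and $|b_1|\ge\frac13$ for $\frac12\le r\le\frac32$.

Let $W(u)=\frac12|u|^2+J_0(|u|)/J_1(1)-\text{const}$, normalized to vanish on the unit circle. Its radial derivative $r-J_1(r)/J_1(1)$ is negative on $(0,1)$ and positive on $(1,2]$. So $W\ge0$ on the annulus $\frac12\le|u|\le\frac32$, and $W$ is at least a positive absolute constant on its boundary. Since $\frac32<\frac\pi2$, formula (8) shows that $J_0(|u|)$ is concave for $|u|\le\frac32$. Thus $\nabla^2W\preceq I$ there.

For $\psi\in[0,1]$ and $u\in\mathbb C^n$ define
$$G_\psi(u)=\sum_{k=1}^nW(u_k)+252a\sum_{k=1}^{n-1}|b_1(u_{k+1})-b_m(u_k)|^2-a\psi\big(3+\operatorname{Im}b_1(u_1)\big).$$
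The last bracket lies in $[0,6]$. Let $\mathcal U=\{u:\frac12\le|u_k|\le\frac32\text{ for all }k\}$.

The terms containing $a$ have bandwidth at most 2 and mass $O(a(2m)^{2m})$, and each $u_k$ occurs in at most two of them. Hence $\nabla^2G_\psi\preceq\frac32I$ on $\mathcal U$, and $G_\psi$ has the form required in Proposition 3.2(3).

**Lemma C.1.** Let $\gamma_t\in(0,1]$ and $\psi_t\in[0,1]$ be arbitrary sequences. Put $u^0=(1,\dots,1)$, $\nabla_t=\nabla G_{\psi_t}(u^t)$ and $u^{t+1}=\operatorname{clip}(u^t-\gamma_t\nabla_t)$. Suppose that $T\ge1$ and $\sum_{t<T}(\psi_t-\psi_{t+1})_+\le\frac16$.

1. For all $t\le T$, the segment from $u^t$ to $u^t-\nabla_t$ lies in $\mathcal U$. In particular, clipping is inactive.
2. Suppose also that, for some $0\le\tau\le T$,
$$\psi_t\le\frac1{6T^2}\quad(t<\tau),\qquad\sum_{\tau\le t<T}\gamma_t\le\frac{M^2}{2000a}.$$
Then $\|\nabla_t\|\ge2^{15}\psi_t\epsilon$ for all $t\le T$.

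*Proof. Step 1: low energy locks the gears.* If $u\in\mathcal U$ and $G_\psi(u)\le a$, then $G_0(u)\le7a$. As $a$ is small, $u$ lies in the interior of $\mathcal U$. Also
$$|b_1(u_{k+1})-b_m(u_k)|\le\tfrac16\le\tfrac12|b_1(u_{k+1})|.$$
So $\arg u_{k+1}-m\arg u_k$ is within $\pi/6$ of $2\pi\mathbb Z$.

*Step 2: the energy stays low.* We show by induction that $u^t\in\mathcal U$ and
$$G_{\psi_t}(u^t)+\frac14\sum_{j<t}\gamma_j\|\nabla_j\|^2\le6a\sum_{j<t}(\psi_j-\psi_{j+1})_+\le a.\tag{9}$$
For $t=0$ the left side is $-3a\psi_0$. Suppose the claim holds at $t$, and follow $u^t-\sigma\nabla_t$ for $\sigma\in[0,1]$. As long as this path stays in $\mathcal U$, the Hessian bound gives
$$G_{\psi_t}(u^t-\sigma\nabla_t)\le G_{\psi_t}(u^t)-\tfrac\sigma4\|\nabla_t\|^2\le a.$$
By Step 1 it never reaches the boundary of $\mathcal U$. Replacing $\psi_t$ by $\psi_{t+1}$ adds at most $6a(\psi_t-\psi_{t+1})_+$ to the energy. This proves (9) and part 1.

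*Step 3: the path is short.* The points $u^0,\dots,u^\tau$ do not depend on $\psi_\tau$. Applying (9) at $t=\tau$ with $\psi_\tau$ replaced by 0 gives $\sum_{t<\tau}\gamma_t\|\nabla_t\|^2\le4a/T$. Applying (9) at $t=T$, with $G_\psi\ge-6a$ on $\mathcal U$, gives $\sum_{t<T}\gamma_t\|\nabla_t\|^2\le28a$. By Cauchy–Schwarz, the polygonal path through $u^0,\dots,u^T$ has length at most
$$2\sqrt a+M\sqrt{28/2000}\le M/4.$$

*Step 4: the gradient is large.* Let $\alpha_k$ be the continuous argument of $u_k$ along this path, starting at 0. Step 1 and continuity give $|\alpha_{k+1}-m\alpha_k|\le\pi/6$. Step 3 and $|u_n|\ge\frac12$ give $|\alpha_n|\le M/2$. Therefore
$$|\alpha_1|\le\frac{|\alpha_n|}M+\frac\pi6\sum_{k\ge1}m^{-k}\le\frac\pi3,$$
and so $\operatorname{Re}b_1(u_1)\ge\frac16$.

The function $G_0$ is invariant under the rotations $u_k\mapsto e^{im^{k-1}\sigma}u_k$. Their generator $(im^{k-1}u_k)_k$ has norm at most $2M$ on $\mathcal U$. The derivative of $G_\psi$ along it is $-a\psi\operatorname{Re}b_1(u_1)$. Hence $\|\nabla_t\|\ge a\psi_t/(12M)\ge2^{15}\psi_t\epsilon$. ∎

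### C.2 Proof of Theorem 4.2: A Long Trajectory

Apply Proposition 3.2 to $G(u,y)=G_1(u)+\frac12y^2$, starting from $(u^0,1)$. In (3), $u$ follows Lemma C.1 with $\psi_t\equiv1$, while
$$y_{t+1}=(1-\gamma_t)y_t+\gamma_t\zeta_t\in[-1,1].$$
So clipping is never active. A minimizer $u^*$ of $G_1$ on $\mathcal U$ is interior by Step 1 above. Hence $\iota(u^*,0)$ is an interior stationary point of $\ell$.

Use Lemma C.1 with $\tau=0$ and Proposition 3.2(2) with $e=(\nabla_t,0)$. They give
$$\mathcal E_\rho(\theta_t)\ge2\epsilon^2\quad\text{whenever}\quad\sum_{j<t}\gamma_j\le\frac{M^2}{2000a}=\Theta(M/\epsilon).$$
This proves (a). It also proves (b) when $\gamma\le3\epsilon^2$.

Now let $\gamma>3\epsilon^2$. Induction gives $\mathbb Ey_t^2\ge\gamma/2$. Since $y_t$ is a constant plus a weighted sum of independent signs, $\mathbb Ey_t^4\le3(\mathbb Ey_t^2)^2$. Hölder's inequality then gives $\mathbb E|y_t|\ge\sqrt{\gamma/6}$. Proposition 3.2(2) with $e=(0,y_t)$ yields $\mathbb E\sqrt{\mathcal E_\rho(\theta_t)}\ge\sqrt{\gamma/3}>\epsilon$. ∎

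### C.3 Proof of Theorem 4.3: All Non-increasing Schedules

Write $w=(u,x-2,y-2)$, so that $x,y\in[0,4]$ are distances to lower faces of the box. Let $\psi(x)=\sin^{15}(x/4)$ and
$$G=G_{\psi(x)}(u)+\tfrac12(x^2+y^2)-(10+2\epsilon)x+10\sin x+\cos x+4\sin(x/4)\sin y.$$
This function has the form required in Proposition 3.2(3). Start from $u^0$ and $x_0=y_0=0$.

The last coordinate of (3) is
$$y_{t+1}=\max\{0,\ (1-\gamma_t)y_t-\gamma_t\eta_t+\gamma_t\zeta_t\},\qquad\eta_t=4\sin(x_t/4)\cos y_t.\tag{10}$$
Indeed, induction gives $y_t\in[0,1]$ and $0\le\eta_t\le x_t$, so the upper clip is inactive.

The switch obeys $x_{t+1}=\operatorname{clip}_{[0,4]}(x_t+\gamma_tv_t)$, where $v_t$ is the current value of
$$-\partial_xG=2\epsilon+\big[10(1-\cos x)+\sin x-x\big]+a\psi'(x)\big(3+\operatorname{Im}b_1(u_1)\big)-\cos(x/4)\sin y.$$
On $[0,4]$ we have $x^2\le10(1-\cos x)\le5x^2$, $\ 0\le x-\sin x\le\frac23x^2$ and $0\le\psi'(x)\le x^2/4$. For $y\in[0,1]$ we also have $y/3\le\cos(x/4)\sin y\le y$. Whatever the value of $u^t$, therefore,
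$$2\epsilon+\tfrac13x_t^2-y_t\le v_t\le2\epsilon+6x_t^2-\tfrac13y_t.\tag{11}$$

Put
$$\Lambda=\log\tfrac1\epsilon,\qquad K=\lceil64\Lambda\rceil,\qquad X=16(K+1)\epsilon,\qquad\gamma_*=(48X)^2.$$
Let $T=\lfloor cM\epsilon^{-3}\Lambda^{-2}\rfloor$, so that $1\le T\le\epsilon^{-4}$. Let $\tau$ be the first $t<T$ with $\gamma_t<\gamma_*$, or $\tau=T$ if there is none.

**Lemma C.2 (Large Steps Keep the Switch Off).** With probability at least $1-\epsilon^2$, $x_t\le X$ for all $t\le\tau$.

*Proof.* Split $\{0,\dots,\tau-1\}$ greedily into consecutive blocks with $\sum\gamma_t\in[3,4)$, followed by at most one incomplete block. For a complete block $[b,b')$, set $\tilde y_b=0$ and $\tilde y_{t+1}=(1-\gamma_t)\tilde y_t+\gamma_t\zeta_t$. Summing this recursion gives
$$Z:=\sum_{b\le t<b'}\gamma_t\tilde y_t=\sum_{b\le j<b'}\gamma_j\zeta_j\Big(1-\prod_{j<t<b'}(1-\gamma_t)\Big).$$
The bracket is at least $\frac12$ whenever the steps after $j$ in the block sum to at least 1. These indices have total step size at least 1, so $\mathbb EZ^2\ge\gamma_*/4$. Since $Z$ is symmetric and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge12X)\ge3/32$.

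Call a complete block *good* if $Z\ge12X$. These events are independent. Except with probability $Te^{-3K/32}\le\epsilon^2$, every $K$ consecutive complete blocks include a good one. Assume this event.

While $x\le X$, inequality (11) gives $v_t\le4\epsilon-y_t/3$. So $x$ rises by at most $16\epsilon$ within a block. By (10) and induction, also $y_t\ge\tilde y_t-X$ within the block. If $x_{t+1}$ were positive for every $t$ in a good block, we would get
$$0<x_{b'}\le X+16\epsilon-\tfrac13(Z-4X)<0.$$
Hence $x$ returns to zero in each good block, and is at most $16\epsilon$ at its end. Each step lies within $K$ blocks of the start or of the end of an earlier good block. Induction on $t$ now gives $x_t\le16\epsilon+16K\epsilon=X$. ∎

**Lemma C.3 (The Switch Opens Monotonically).** With probability at least $1-2\epsilon^2$, the conclusion of Lemma C.2 holds and, for every $t<T$, $x_t\ge\epsilon^{1/3}$ implies $x_{t+1}\ge x_t$.

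*Proof.* For $\tau\le j\le t\le T$ put
$$N_{j,t}=\sum_{j\le i<t}\gamma_i\zeta_i\prod_{i<i'<t}(1-\gamma_{i'}).$$
The coefficients are non-negative and sum to at most 1. Each is at most $\gamma_*$, because the schedule is non-increasing. By Hoeffding's inequality, all $N_{j,t}$ are at most $\epsilon^{3/4}$ except with probability $(T+1)^2\exp(-\epsilon^{3/2}/(2\gamma_*))\le\epsilon^2$.

On this event, unroll (10) back to the last zero of $y$ in $[\tau,t]$, or to $\tau$ if there is none. This gives
$$y_t\le\exp\Big(-\sum_{\tau\le i<t}\gamma_i\Big)+\epsilon^{3/4}.$$

Assume also the conclusion of Lemma C.2, and suppose that $x_t\ge\epsilon^{1/3}$. Since $X\le\epsilon^{1/3}/2$, we have $t>\tau$. Below the level $\epsilon^{1/3}$, (11) bounds the velocity of $x$ by $7\epsilon^{2/3}$. So $\sum_{\tau\le i<t}\gamma_i\ge\epsilon^{-1/3}/14$. For small $\epsilon$ it follows that $y_t\le\epsilon^{2/3}/3\le x_t^2/3$, and (11) gives $v_t>0$. ∎

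*Proof of Theorem 4.3.* Work on the event of Lemma C.3, which has probability at least $1-\epsilon$. Put $\psi_t=\psi(x_t)$. The hypotheses of Lemma C.1 hold:

- The sequence $\psi_t$ decreases only from values at most $\epsilon^5$, so its total decrease is at most $T\epsilon^5\le\frac16$.
- For $t<\tau$, $\ \psi_t\le X^{15}\le\epsilon^8/6\le1/(6T^2)$.
- For small $c$, $\ \sum_{\tau\le t<T}\gamma_t\le T\gamma_*=O(cM/\epsilon)\le M^2/(2000a)$.

Fix $t\le T$. In each of three cases we give a vector $e$ with $\|e\|\ge\epsilon$ to which Proposition 3.2(2) applies.

1. If $y_t\ge\epsilon$, then $\partial_yG\ge y_t$. Take $e=(0,0,y_t)$.
2. If $y_t<\epsilon$ and $x_t\le3$, then $v_t\ge\epsilon$ by (11). Take $e=(0,-\epsilon,0)$.
3. If $x_t>3$, then $\psi_t\ge2^{-15}$, so Lemma C.1 gives $\|\nabla_t\|\ge\epsilon$ and $u^t-\nabla_t\in\mathcal U$. Take $e=(\nabla_t,0,0)$.

In every case $\mathcal E_\rho(\theta_t)\ge2\epsilon^2$. ∎
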